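\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}[1]{\langle #1 \rangle}

\title{A Sharp Threshold for Sequential Lateration in Random\\ Geometric Graphs when Most Dissimilarities Are Missing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential lateration embeds a graph in $\R^p$ by starting from a clique of $p+1$ nodes and repeatedly placing a node that has $p+1$ placed neighbors. We determine when it can embed a random geometric graph with $n$ nodes and radius $r$ in which each edge is kept with probability $q$. The points have a continuous positive density on a bounded connected domain satisfying a mild volume condition, and we assume that $r \to 0$, $q \to 0$ and $nr^p/\log n \to \infty$. We find a sharp threshold $q_*$, of order $(nr^p \log^p n)^{-1/(p+1)}$, whose leading constant is the value of a variational problem. With high probability, below the threshold the procedure stops after $O(\log n)$ nodes whichever clique it starts from, while above it some clique leads to a full embedding unless a node has degree at most $p$. It follows that, if $nr^p \gg (\log n)^{2+1/p}$, there is a range of $q$ in which the distances determine the configuration and yet lateration recovers almost none of it. For Erd\H{o}s--R\'enyi graphs we obtain the threshold in closed form.
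\end{abstract}

\section{Introduction}

Multidimensional scaling, known in engineering as network localization, asks for points in a Euclidean space whose distances match given dissimilarities. When only some of the dissimilarities are available, one of the simplest approaches is to place the points one after the other. Arias-Castro \& Vishwanath \cite{AV} proved perturbation bounds for this approach, and for stress minimization, on the graphs where it can be carried out. They also showed that these include random geometric graphs.

In a random geometric graph every short distance is measured, so that cliques are everywhere. In applications, many pairs within range go unmeasured, because of obstacles, interference or cost. The question we address is how many measurements can be missing before sequential lateration, and the stability theory attached to it, ceases to apply.

\subsection{Setting}
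\label{sec:setting}

The dimension $p \ge 1$ is fixed. We write $B(z,s)$ for a closed ball, and $|\cdot|$ for cardinality or volume. Let $\Omega \subset \R^p$ be bounded, open and connected, and suppose that, for some $c>0$,
\begin{equation}\label{volume}
|\Omega \cap B(z,s)| \ge c s^p, \qquad z \in \bar\Omega,\ 0<s\le 1.
\end{equation}
Lipschitz domains qualify, with or without holes. The latent points $x_1,\dots,x_n$ are drawn iid from a density $f$ on $\bar\Omega$ that is continuous and positive there. Two distinct nodes $i,j \in [n]$ are \emph{in range} if $\|x_i-x_j\| \le r$. Each pair in range is an edge with probability $q$, independently, and a dissimilarity is available for each edge. We call the resulting graph $\cG$, and set
\[
N := n r^p \max f, \qquad M := n N^{p/2}.
\]
Except in Section~\ref{sec:er}, we work in the regime where, as $n \to \infty$,
\begin{equation}\label{regime}
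r \to 0, \qquad q \to 0, \qquad N/\log n \to \infty.
\end{equation}
Degrees are of order $Nq$ and have to be at least of order $\log n$ to avoid isolated nodes, so the third condition is natural given the second. An event holds \emph{with high probability} (whp) if its probability tends to one.

\subsection{Methods}

\subsubsection*{Sequential lateration}
Put $k := p+1$. By a clique we always mean one with $k$ nodes. The \emph{closure} $\cl{S}$ of a set of nodes $S$ is obtained by adding, for as long as possible, a node with at least $k$ neighbors in the current set. If $S$ is a clique, $\cl{S}$ is the set that sequential lateration embeds when started at $S$. We call the clique \emph{successful} if $\cl{S} = [n]$. A \emph{lateration graph}, in the sense of Eren et al.\ \cite{Eren} and Aspnes et al.\ \cite{Aspnes}, is a graph with a successful clique. Starting from a larger complete subgraph gains nothing, as it lies in the closure of any $k$ of its nodes.

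For $q=1$, it is shown in \cite{Aspnes} that a radius of order $\sqrt{\log n/n}$ yields a lateration graph whp when the points are uniform on a square. In \cite[Th 4.1]{AV} the same conclusion is reached for general supports and an unspecified $r \to 0$. For $q<1$, our model is a soft random geometric graph, whose connectivity was studied by Penrose \cite{Penrose}. We know of no earlier threshold for lateration in that case.

\subsubsection*{Bootstrap percolation}
In probability, taking the closure is called $k$-neighbor bootstrap percolation. Vaze \& Gupta \cite{VG} use this link to bound the number of anchors needed for localization, and Barnes et al.\ \cite{Barnes} use a related process to reconstruct point sets from random distances. Bootstrap percolation on random geometric graphs is studied in \cite{BS, FRS}, with no missing edges and a random initial set. On lattices, Aizenman \& Lebowitz \cite{AL} and Holroyd \cite{Holroyd} showed that the transition is governed by rare local configurations able to grow, a mechanism known as nucleation.

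The closest work concerns the Erd\H{o}s--R\'enyi graph. Following Janson et al.\ \cite{JLTV} and Feige et al.\ \cite{FKR}, Angel \& Kolesnik \cite{AK} found the sharp threshold for the existence of a set of $k$ nodes, not necessarily a clique, whose closure is $[n]$. For $k=2$ they also treated the case where the set is an edge. Without geometry, the growth is described by a single number, the size of the current set. Here its shape matters too, and it enters the constant.

\subsection{Contribution and content}

In the setting of Section~\ref{sec:setting}, we show that sequential lateration has a sharp threshold at
\begin{equation}\label{qstar}
q_* := \bigg(\frac{\kappa^p}{N \log^p M}\bigg)^{1/(p+1)},
\end{equation}
where $\kappa$ depends only on $p$. The constant is given by a variational formula, which we evaluate to within a factor of two. Below $q_*$, whp no clique leads to more than $O(\log n)$ nodes. Above $q_*$, whp the only remaining obstruction is a node of degree at most $p$. We also find the exponent of the number of successful cliques when $q$ is of order $q_*$. This bears on the `first' variant of \cite{AV}, which tries cliques until one succeeds.

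The two obstructions exchange roles when $N$ is of order $(\log n)^{2+1/p}$. Well below that value, lateration works as soon as the degrees allow. Well above it, lateration needs degrees of order $(N/\log n)^{p/(p+1)}$, although degrees of order $\log n$ are enough to determine the configuration.

Section~\ref{sec:main} states the theorem and derives it from three propositions. The first two estimate the chance that a given clique gets going, and are proved in Section~\ref{sec:ld}. The third says that a large partial embedding can be completed. It is proved in Section~\ref{sec:complete}, where we also compare lateration with global rigidity. Section~\ref{sec:er} treats Erd\H{o}s--R\'enyi graphs, and Section~\ref{sec:discussion} describes what remains open.

\section{Threshold for sequential lateration}
\label{sec:main}

From now on lengths are measured in units of $r$, so that the range is $1$ and the nodes have intensity at most $N$. Let $\omega := |B(0,1)|$, and define
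\[
L := (Nq^k)^{-1/p}, \qquad \nu(\theta) := \theta^p/p!, \qquad h(t) := t\log t - t + 1.
\]
To motivate the definition of $\kappa$, consider a location near a mode of $f$ with $\theta L$ embedded nodes in range. The density of nodes there that have $k$ embedded neighbors is about $N(q\theta L)^k/k! = L\int_0^\theta \nu$. For small $\theta$ this is too low to sustain growth. A clique therefore gets going only where this density happens to be abnormally high, and $\kappa$ is the least entropy cost of such an accident.

Formally, a \emph{tilt} is a measurable function $g : \R^p \times (0,\infty) \to [1,\infty)$ that equals $1$ outside a bounded set and satisfies
\[
H(g) := \iint h(g(x,\theta))\, \nu(\theta)\, d\theta\, dx < \infty.
\]
For a bounded measurable $a : \R^p \to [0,\infty)$, let
\[
\Phi_g a(z) := \int_{B(z,1)} \int_0^{a(x)} g(x,\theta)\, \nu(\theta)\, d\theta\, dx.
\]
We call $a$ a \emph{barrier} for $g$ if $\Phi_g a \le a$ and $a$ is not zero almost everywhere. Then
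\begin{equation}\label{kappa}
\kappa := \inf\big\{H(g) : g \text{ is a tilt with no barrier}\big\}.
\end{equation}
We show in Section~\ref{sec:constant} that
\begin{equation}\label{bounds}
\gamma \le \kappa \le 2\gamma, \qquad \text{where } \gamma := \frac{p^2}{p+1}\Big(\frac{p!}{\omega}\Big)^{1/p}.
\end{equation}

\begin{theorem}\label{thm:main}
Consider the model of Section~\ref{sec:setting} in the regime \eqref{regime}, with $q_*$ defined by \eqref{qstar} and \eqref{kappa}.
\begin{itemize}
\item[(a)] If $\limsup q/q_* < 1$, there is a constant $C$ such that, whp, $|\cl{S}| \le C\log n$ for every clique $S$.
\item[(b)] If $\liminf q/q_* > 1$, then whp $\cG$ is a lateration graph if and only if its minimum degree is at least $p+1$.
\item[(c)] Suppose $q/q_* \to \lambda \in (1,\infty)$, and let $\beta := 1-\lambda^{-(p+1)/p}$. For every $\eps>0$, whp the number of successful cliques is at most $M^{\beta+\eps}$ and, if the minimum degree is at least $p+1$, at least $M^{\beta-\eps}$.
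\end{itemize}
\end{theorem}

We first dispose of the randomness in the positions. Since $N/\log n \to\infty$, Chernoff's inequality applied to the $O(n)$ cubes of a fine grid gives the following whp: for each fixed size, the number of nodes in a ball or axis-parallel cube of that size is within $o(N)$ of its expectation, uniformly in its location. We condition on a sequence of configurations with this property, so that \emph{only the edges are random}. By \eqref{volume}, a ball of fixed radius centered in the domain then holds of the order of $N$ nodes. The letters $c, C$ denote positive constants that do not depend on $n$ and may change from line to line.

\begin{proposition}\label{prp:upper}
Suppose $L \asymp \log n$. For every $b<\kappa$ there is $A$ such that, for $n$ large and every set $S$ of at most $2k$ nodes,
$\P(|\cl{S}| \ge AL) \le e^{-bL}$.
\end{proposition}

For the matching bound we confine the growth. Given $R$, let $V_S$ be the set of nodes within distance $R$ of the lowest-numbered node of $S$, and let $\cl{S}_R$ be the closure of $S$ in the subgraph induced by $V_S$.

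\begin{proposition}\label{prp:lower}
Suppose $L \asymp \log n$. For every $b>\kappa$ there is $R \ge 1$ with the following property. For every $A$ there is a closed ball $\Omega_0 \subset \Omega$, fixed in the original scale and with $f > \frac12\max f$ on it, such that, for $n$ large and every set $S$ of $k$ nodes in $\Omega_0$ with diameter at most $1/2$,
$\P(|\cl{S}_R| \ge AL) \ge e^{-bL}$.
\end{proposition}

Call a set of nodes \emph{$\ell$-closed} if every node outside it has fewer than $\ell$ neighbors in it. The next result needs no assumption on $L$.

\begin{proposition}\label{prp:complete}
Fix $\ell \ge 1$ and $c_0>0$. Whp, either $\cG$ has a node of degree less than $\ell$, or $[n]$ is the only $\ell$-closed set having at least $c_0N$ nodes in some region of diameter $1/4$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $q = \lambda q_*$ with $\lambda$ of order one, then
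\begin{equation}\label{L}
L = \lambda^{-k/p}\, \kappa^{-1} \log M \asymp \log n.
\end{equation}
There are of the order of $nN^p$ sets of $k$ nodes that are pairwise in range. Each is a clique with probability $q^{kp/2}$, and
\begin{equation}\label{cliques}
nN^p q^{kp/2} = M L^{-p^2/2}.
\end{equation}

\emph{First moment.} The closure of $S$ does not depend on the edges inside $S$. By Proposition~\ref{prp:upper}, for every $b<\kappa$ there is $A$ such that the expected number of cliques with $|\cl{S}| \ge AL$ is at most $CMe^{-bL}$. With \eqref{L}, this gives the upper bound in (c). It also gives (a), where by monotonicity we may take $q = \lambda q_*$ with $\lambda<1$ fixed.

\smallskip
\emph{Second moment.} Now let $1<\lambda_1<\liminf q/q_*$. Set $q_1 := \lambda_1 q_*$ and $q_2 := \delta q_1$, with $\delta>0$ fixed and so small that $q_1+q_2 \le q$ for large $n$. We may assume that $\cG$ contains independent graphs $\cG_1$ and $\cG_2$ with these edge probabilities. In the rest of the proof $L$ is defined from $q_1$, and in this step we work in $\cG_1$.

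Fix $\xi>0$ so small that $e^{2\xi L} \le \sqrt n$ and $(1+\xi/\kappa)\lambda_1^{-k/p}<1$. Take $R$ from Proposition~\ref{prp:lower} with $b = \kappa+\xi$. Let $A$ be at least as large as Proposition~\ref{prp:upper} requires for $b = \kappa-\xi$, take the corresponding $\Omega_0$, and put $m := \lceil AL\rceil$. For $S$ as in Proposition~\ref{prp:lower}, let $E_S$ be the event that $S$ is a clique and $|\cl{S}_R| \ge m$. Let $X$ count the events $E_S$ that occur. There are of the order of $nN^p$ such sets $S$, so
\begin{equation}\label{EX}
\E X \ge cML^{-p^2/2} e^{-(\kappa+\xi)L} \ge n^{c}.
\end{equation}
We claim that $\E X^2 \le (1+o(1))(\E X)^2$.

The \emph{run} of $S$ is the sequence that lists $S$ in increasing order and then repeatedly appends the lowest-numbered new node of $V_S$ with $k$ neighbors in the list, up to length $m$. Thus $E_S$ is a disjoint union of events $F$, each stating that $S$ is a clique and has a specified run of length $m$. Fix such an $F$, and let $W$ be the set of nodes in the run. Let $\cG_1^+$ be $\cG_1$ with all pairs in $W$ added as edges. Given the edges inside $W$, the event $F$ is decreasing in the other edges, whereas $X$ is increasing. By Harris' inequality \cite{Harris},
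\begin{equation}\label{harris}
\E[X \mid F] \le \sum_{S'} \P\big(E_{S'} \text{ holds in } \cG_1^+\big).
\end{equation}
If $E_{S'}$ holds in $\cG_1^+$ and the run of $S'$ avoids $W$, then $E_{S'}$ holds in $\cG_1$. These cases contribute at most $\E X$ to the sum.

Otherwise, let $j$ be the number of terms of the run that lie in $W$, or $j=k$ if there are more than $k$. Let $w_1,\dots,w_j$ be the first $j$ of them and $t_1<\dots<t_j$ their positions. Let $i := |S'\cap W|$, so that $S' \cap W = \{w_1,\dots,w_i\}$. There are $L^{O(1)}$ choices for these data. Since $V_{S'}$ meets $W$, there are then at most $(CN)^{k-i} \le Cq_1^{-k(k-i)}$ choices for $S'$.

With all this fixed, define an auxiliary sequence. It starts with $S'$ and puts $w_l$ in position $t_l$ unconditionally. In any other position it puts the lowest-numbered new node of $V_{S'} \setminus W$ with $k$ neighbors in the list, and it stops if there is none. On the event under consideration, it agrees with the run up to position $t_j$, and up to position $m$ if $j<k$. Its construction never inspects a pair inside $S'$, nor a pair made of some $w_l$ and an earlier term. Given the sequence, these pairs thus keep their original law. Now $S'$ must be a clique of $\cG_1^+$, and for $l>i$ the node $w_l$ must have $k-l+1$ neighbors among the earlier terms outside $W$. The conditional probability of this is at most
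\[
q_1^{\binom k2-\binom i2} \prod_{l=i+1}^j (mq_1)^{k-l+1}.
\]
Multiply by the number of choices. Since $ki-\binom i2 = \sum_{l\le i}(k-l+1)$, the result is at most $L^{O(1)}q_1^{\,e_j}$, where
\[
e_j := -\frac{k(k+1)}{2} + \sum_{l=1}^j (k-l+1).
\]
If $j=k$, then $e_j=0$. If $1 \le j<k$, then $e_j \ge -kp/2$, so that $q_1^{e_j} \le L^{O(1)}M/n$. In this second case the auxiliary sequence must also reach length $m$. It lies in the closure of $S' \cup\{w_1,\dots,w_j\}$ in $\cG_1$, so this has probability at most $e^{-(\kappa-\xi)L}$. Altogether, by \eqref{EX} and the choice of $\xi$,
\[
\E[X\mid F] \le \E X + L^{O(1)} + L^{O(1)}\frac Mn e^{-(\kappa-\xi)L} = (1+o(1))\,\E X,
\]
uniformly in $S$ and $F$. This proves the claim, and hence $X \ge \E X/2$ whp.

\smallskip
\emph{Sprinkling.} Condition on $\cG_1$, and suppose $E_S$ holds. Some cube $Q$ of diameter $1/4$ contains a subset $U_0$ of $\cl{S}_R$ with $s_0 := \lceil cAL/R^p\rceil$ nodes, and $Q$ holds at least $cN$ nodes in all. Suppose we have found disjoint sets $U_0,\dots,U_l$ of nodes in $Q$, with $|U_i| = s_i := 2^is_0$ and $s_l \le c_0N$. If $c_0$ is small, at least half the nodes of $Q$ are unused, and their $\cG_2$-edges to $U_l$ have not been inspected. The number of unused nodes with $k$ such edges is binomial, with mean at least
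\[
cN\min\{1,(s_lq_2)^k\} = c\min\big\{N,\ \delta^k (s_l/L)^p s_l\big\} \ge 4s_l,
\]
provided $c_0$ is small and $A$ was chosen large. (Here $c$ depends only on $p$.) We can therefore select $U_{l+1}$ among them, except with probability $e^{-s_l/2}$. Summing over $l$, with probability $1-o(1)$ the closure of $S$ in $\cG$ has at least $c_0N$ nodes in $Q$.

By Markov's inequality, whp this is so for at least $X/2$ cliques. Closures are $k$-closed, so by Proposition~\ref{prp:complete} whp all these cliques are successful if the minimum degree is at least $k$. Conversely, a lateration graph with more than $k$ nodes has minimum degree at least $k$, because the first node added is adjacent to the whole initial clique. This proves (b). The lower bound in (c) follows from \eqref{EX} on taking $\lambda_1$ close to $\lambda$ and $\xi$ small.
\end{proof}

\section{Lateration from a given set of nodes}
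\label{sec:ld}

In this section $L \asymp \log n$, so that $(qL)^k = L/N \to 0$.

\subsection{Thresholds}

We use a device from the theory of epidemics, due to Sellke \cite{Sellke} and Scalia-Tomba \cite{ST}, which also underlies \cite{JLTV}. Declare the nodes of $S$ \emph{reached}. At each step, process the earliest reached node not yet processed, by testing for an edge between it and every unreached node in range. A node is reached at its $k$th positive test. The process ends with $\cl{S}$, and no pair is tested twice. The outcomes of the tests on a node $v$ may therefore be read from an iid Bernoulli sequence attached to $v$. Let $\tau_v$, the \emph{threshold} of $v$, be the position of the $k$th success in that sequence.

The thresholds are iid, and in this representation $\cl{S}$ is the smallest superset of $S$ that includes each node $v$ having at least $\tau_v$ of its elements in range. The same applies to $\cl{S}_R$ within $V_S$. For fixed $\theta>0$ we have $\P(\tau_v\le\theta L) \sim (q\theta L)^k/k! = (L/N)\int_0^\theta\nu$.

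A \emph{cell} is a set $\Gamma = Q\times(\theta,\theta']$, with $Q$ a cube of fixed size and $0 \le \theta<\theta'$ fixed. Let $Z_\Gamma$ count the nodes with $(x_v,\tau_v/L)\in\Gamma$, and write $\nu(\Gamma) := \iint_\Gamma \nu$. Then
\begin{equation}\label{mean}
\E Z_\Gamma \le (1+o(1))\, L\,\nu(\Gamma).
\end{equation}
We also have
\[
\P(\tau_v=j+1 \mid \tau_v>j) \le q\binom jp\Big(\frac q{1-q}\Big)^p \le (1+o(1))\frac{\nu(j/L)}{N},
\]
and a step tests at most $(1+o(1))\omega N$ nodes. So if $Y$ is the number of nodes with threshold at most $\theta L$ that are reached in a given step, then, given the sets reached in earlier steps,
\begin{equation}\label{mgf}
\E[e^{sY}\mid \text{past}] \le \exp\big((1+o(1))(e^s-1)\,\omega\,\nu(\theta)\big), \qquad s\ge0,
\end{equation}
where the $o(1)$ is uniform in $s$ and $\theta$.

\subsection{Barriers}

\begin{lemma}\label{lem:regular}
There is $A_0$, depending only on $p$, such that a tilt with a barrier has a continuous barrier with values in $(0,A_0]$.
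\end{lemma}

\begin{proof}
Let $a$ be a barrier, and put $\psi(x) := \int_0^{a(x)}g\nu\,d\theta$ and $a' := \Phi_ga$. Then $a'(z) = \int_{B(z,1)}\psi$ is continuous, bounded and not identically zero. Since $a'\le a$, we have $\Phi_ga'\le a'$. This implies that the open set $\{a'>0\}$ contains every point at distance less than $1$ from it, so it is all of $\R^p$. If $Q$ is a cube of side $1/p$, its diameter is at most $1$, and $\alpha := \inf_Qa'$ satisfies both $\alpha\ge\int_Q\psi$ and $\alpha\ge|Q|\alpha^k/k!$. Hence $\int_Q\psi \le (k!/|Q|)^{1/p}$. Covering a unit ball by such cubes bounds $a'$.
\end{proof}

Rescaling a barrier produces some slack. Let $\Phi_g^{\delta}$ be defined like $\Phi_g$, with $B(z,1+\delta)$ in place of $B(z,1)$.

\begin{lemma}\label{lem:slack}
For every $b<\kappa$ there is $\delta\in(0,1/2]$ such that every tilt with $H(g)\le b$ admits a continuous $a:\R^p\to(0,A_0]$ with $(1+2\delta)\,\Phi^\delta_ga\le a$.
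\end{lemma}

\begin{proof}
Let $\rho := 1+\delta$, $s := \rho(1+2\delta)^{1/p}$ and $\tilde g(x,\theta) := g(\rho x,\theta/s)$. Then $H(\tilde g) = \rho^{-p}s^kH(g)$, which is less than $\kappa$ if $\delta$ is small in terms of $b$. So $\tilde g$ has a barrier $\tilde a$ as in Lemma~\ref{lem:regular}. For $a(x) := \tilde a(x/\rho)/s$, a change of variables gives $\Phi_g^\delta a(z) = \rho^ps^{-k}\,\Phi_{\tilde g}\tilde a(z/\rho) \le (\rho/s)^p a(z)$.
\end{proof}

\subsection{Upper bound}

The idea is to read a tilt off the thresholds and to show that, if its entropy is less than $\kappa$, its barrier stops the growth. Two difficulties come from the fact that space is unbounded. The growing set need not stay in a region of fixed size, and it could conceivably become large without becoming dense anywhere. Steps 2 and 5 deal with these.

\begin{proof}[Proof of Proposition~\ref{prp:upper}]
We may assume $b>0$. Fix $b<b_1<b_2<\kappa$, and take $\delta$ from Lemma~\ref{lem:slack} for $b_2$. The constant $A\ge\max\{1,4b_1\}$ is chosen in Step 5. Let $m := \lceil AL\rceil$. When $|\cl S|\ge m$, let $U_t$ be the set of the first $t$ nodes reached, and $U := U_m$.

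\smallskip
\emph{Step 1: low thresholds.} Let $\theta_0>0$ satisfy $4\omega\nu(\theta_0) = 1/4$. Apply \eqref{mgf} with $s=1$ to the first $m$ steps. Except with probability $e^{-m/4}\le e^{-b_1L}$, fewer than $m/2$ nodes with threshold at most $\theta_0L$ are reached in these steps. We may therefore assume that
\begin{equation}\label{high}
\text{at least $m/3$ nodes of $U\setminus S$ have threshold greater than $\theta_0L$.}
\end{equation}

\emph{Step 2: localization.} Tile $\R^p$ by unit cubes, and let $n_j$ be the number of cubes holding more than $2^{-j}L$ nodes of $U$. Then $\sum_j2^{-j}n_j\le2(A+1)$. Fix $j_0\ge1$ with $3^p2^{-j_0}\le\theta_0$, and a constant $0<\zeta\le3^{-p}$ to be specified in Step 4. Because the harmonic series diverges, there is a constant $J$, depending on $A$, $j_0$ and $\zeta$, such that $j2^{-j}n_j\le\zeta$ for some $j\in[j_0,J]$.

For this $j$, let $\eta := 2^{-j}$, and let $D$ be the union of those $n_j$ cubes and the cubes that touch them. Then
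\begin{equation}\label{small}
|D|\,\eta\log_2(1/\eta) \le 3^p\zeta \le 1.
\end{equation}
A unit cube outside $D$ holds at most $\eta L$ nodes of $U$. A node counted in \eqref{high} has more than $3^p\eta L$ nodes of $U$ in range, and so lies in $D$. Finally, $D$ consists of a bounded number of cubes within distance $m+C$ of $S$, so the pair $(\eta,D)$ takes only $L^{O(1)}$ values.

\smallskip
\emph{Step 3: the empirical tilt.} Subdivide the unit cubes into \emph{small cubes} of diameter at most $\delta/2$, with a size depending only on $\delta$ and $p$. Given $(\eta,D)$, consider the cells $Q\times((l-1)\eta,l\eta]$ with $Q\subset D$ a small cube and $1\le l\le\lceil A_0/\eta\rceil$. Define a tilt $g$ to be $1$ outside these cells, and on a cell $\Gamma$ to be
\[
g_\Gamma := \max\Big\{1,\ \frac{Z_\Gamma}{(1+\delta)L\,\nu(\Gamma)}\Big\}.
\]
For deterministic $(\eta,D)$ and numbers $t_\Gamma\ge1$, independence of the thresholds gives $\E\prod t_\Gamma^{Z_\Gamma} \le \exp\sum(t_\Gamma-1)\E Z_\Gamma$. By \eqref{mean} and Markov's inequality,
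\[
\P(g_\Gamma\ge t_\Gamma\text{ for all }\Gamma) \le \exp\Big(-L\sum_\Gamma\nu(\Gamma)h(t_\Gamma)\Big).
\]
If $H(g)\ge b_1$, this remains true after truncating each $Z_\Gamma$ at $CL$, for a suitable $C$. The truncated counts take $L^{O(1)}$ values. A union bound over these and over $(\eta,D)$ shows that, except with probability $L^{O(1)}e^{-b_1L}$, we have $H(g)<b_1$ for every possible $(\eta,D)$.

The two exceptional events have total probability at most $e^{-bL}$ for large $n$. It remains to show that, outside them, $|\cl S|\ge m$ is impossible.

\smallskip
\emph{Step 4: comparison with a barrier.} Let $u_t$ vanish outside $D$, and for $z \in D$ put
\[
u_t(z) := \eta + \frac1L\,\big|\{v\in U_t : \|x_v-z\|\le1+\delta/2\}\big|.
\]
Suppose $u_{t-1}\le A_0$, and consider a node $v\in U_t\setminus S$ located in $D$. It has at least $\tau_v$ nodes of $U_{t-1}$ in range, so $\tau_v/L+\eta\le u_{t-1}(x)$ for all $x$ in its small cube. Hence $v$ is counted in one of our cells, and that whole cell lies below the graph of $u_{t-1}$. If $v$ contributes to $u_t(z)$, its small cube lies in $B(z,1+\delta)$. Nodes outside $D$ contribute at most $4^p\eta$ to $u_t(z)$, and those of $S$ at most $2k/L\le\eta$. With $C_1 := 4^p+2$, we get
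\begin{equation}\label{sub}
u_t \le C_1\eta\,\mathbf 1_D + (1+\delta)\,\Phi_g^\delta u_{t-1}.
\end{equation}

To absorb the first term we enlarge $g$ slightly. Let $\sigma := C_1p^p/\delta$, and let $g_0$ equal $\max\{1,\sigma/\nu\}$ on $D\times(0,\eta]$ and $1$ elsewhere. Since $h(t)\le t\log t$ for $t\ge1$, we have $H(g_0)\le C|D|\eta\log(1/\eta)$, with $C$ depending only on $p$ and $\delta$. By \eqref{small}, we can choose $\zeta$ so that $H(g_0)\le b_2-b_1$. Then $g_1 := \max\{g,g_0\}$ has $H(g_1)\le b_2$. Let $a$ be the function that Lemma~\ref{lem:slack} provides for $g_1$, and let $\alpha := \inf_Da>0$.

For $z\in D$ the set $B(z,1)\cap D$ contains a cube of side $1/p$, so
\[
a(z) \ge \Phi_{g_1}^\delta a(z) \ge (C_1/\delta)\min\{\alpha,\eta\}.
\]
As $C_1/\delta>1$, this forces $\alpha\ge\eta$, and then $C_1\eta\le\delta\,\Phi^\delta_{g_1}a$ on $D$. Consequently
\[
C_1\eta\,\mathbf 1_D+(1+\delta)\,\Phi_g^\delta a \le (1+2\delta)\,\Phi^\delta_{g_1}a \le a.
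\]
Starting from $u_0 = \eta\mathbf 1_D\le a$, induction with \eqref{sub} gives $u_t\le a\le A_0$ for all $t\le m$.

\smallskip
\emph{Step 5: bounding the size.} Write $u := u_m$. In this step the constants do not depend on $A$, $\eta$ or $D$. Since $u\le A_0$, a small cube in $D$ holds at most $A_0L$ nodes of $U$. So the nodes in \eqref{high} occupy at least $A/(3A_0)$ small cubes, on each of which $u\ge\theta_0$. Thus
\begin{equation}\label{large}
\int u^{k+1}\ge cA.
\end{equation}

Let $K$ denote convolution with the indicator of $B(0,1+\delta)$, and let $w(x) := \int_0^{u(x)}(g-1)\nu\,d\theta$. Then \eqref{sub} and $u_{m-1}\le u$ give
\begin{equation}\label{sub2}
u \le C_1\eta\,\mathbf 1_D + (1+\delta)\,K(u^k)/k! + (1+\delta)\,Kw.
\end{equation}
We use the Schur test: $\int\phi\,K\phi\le\int\phi^2\,(K\psi)/\psi$ for $\phi\ge0$ and $\psi>0$. It follows from the symmetry of $K$ and the inequality $2\phi(x)\phi(z)\le\phi(x)^2\psi(z)/\psi(x)+\phi(z)^2\psi(x)/\psi(z)$. Take $\phi = u^k$ and $\psi = a^k$. Since $K(a^k)/k!\le\Phi_{g_1}^\delta a\le a/(1+2\delta)$ and $u\le a$,
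\[
\frac1{k!}\int u^k K(u^k) \le \frac1{1+2\delta}\int u^{2k}a^{1-k} \le \frac1{1+2\delta}\int u^{k+1}.
\]
Multiply \eqref{sub2} by $u^k$ and integrate. Using $u \le A_0$ and $\eta|D|\le1$, we obtain
\[
\frac{\delta}{1+2\delta}\int u^{k+1} \le C + C\int w.
\]
For every $\eps>0$ there is $C_\eps$ such that $t-1\le\eps+C_\eps h(t)$ for all $t\ge1$. Moreover, $\int u^k\le A_0^p\int u\le CA$. Therefore $\int w\le C\eps A+C_\eps b_1$, and
\[
\int u^{k+1}\le C(1+\eps A+C_\eps b_1).
\]
This contradicts \eqref{large} if we choose $\eps$ small and then $A$ large.
\end{proof}

\subsection{Lower bound}

We need a local Poisson approximation. Consider a multinomial vector with of the order of $N$ trials, and a family of its categories with total mean $O(L)$. By the multinomial formula, the probability that these categories receive prescribed counts, of total $O(L)$, is $e^{O(L^2/N)} = e^{o(L)}$ times the corresponding probability for independent Poisson variables with the same means.

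\begin{proof}[Proof of Proposition~\ref{prp:lower}]
Choose a tilt $g$ with no barrier and $H(g)<b$. Place the origin at the lowest-numbered node of $S$.

\smallskip
\emph{Step 1: the first $\eps L$ nodes.} Let $0<\eps\le1/2$. The nodes in $B(0,1/2)$ include $S$ and are pairwise in range. Suppose that, for each $j = k,\dots,\lceil\eps L\rceil$, exactly one of them outside $S$ has threshold $j$. These nodes are then reached one after the other. The expected number with threshold $j$ lies between $c(j/L)^p$ and $C(j/L)^p$, with constants depending only on $p$, because $f>\frac12\max f$ on $\Omega_0$. By the Poisson approximation, for any $R \ge 1$,
\begin{equation}\label{start}
\P(|\cl S_R|\ge\eps L) \ge \exp\big(-C\eps\log(1/\eps)L-o(L)\big).
\end{equation}
We fix $\eps$ so that $H(g)+C\eps\log(1/\eps)<b$.

\smallskip
\emph{Step 2: deterministic growth.} Let $a_0 := \eps\mathbf 1_{B(0,1/4)}$ and $a_{j+1} := \max\{a_0,\Phi_ga_j\}$. These functions are bounded, have bounded supports, and increase with $j$. Their limit is unbounded, as otherwise it would be a barrier. Hence, for some $j$ and some cube $Q$ of side $1/p$, the number $\alpha := \int_Q\int_0^{a_j(x)}g\nu$ satisfies $|Q|\alpha^p/k!\ge2$. Choose $R$ so that $B(0,R-1)$ contains $Q$ and the support of $a_j$. For $0\le\delta\le1/4$, define
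\[
\Psi_\delta a(z) := (1-\delta)\int_{B(z,1-2\delta)\cap B(0,R-1)}\int_0^{(a(x)-\delta)_+}g(x,\theta)\,\nu(\theta)\,d\theta\,dx,
\]
and let $a^\delta_l$ be the iterates of $a\mapsto\max\{a_0,\Psi_\delta a\}$ started at $a_0$. We have $a_{j+1}^0 = a_{j+1}\ge\alpha$ on $Q$, and by induction $a^0_{j+1+l}\ge2^l\alpha$ on $Q$. By monotone convergence, $a_l^\delta$ increases pointwise to $a_l^0$ as $\delta\downarrow0$. Given $A$, we can thus fix $\delta>0$ such that some $a_l^\delta$ exceeds $A$ at some point. Let $\Omega_0\subset\Omega$ be a closed ball on which $f>(1-\delta/2)\max f$.

\smallskip
\emph{Step 3: realizing the tilt.} Tile $\R^p$ by cubes of diameter $\delta$. Let $E$ be the event that, for each cube $Q$ meeting $B(0,R-1)$ and each $l\le\lceil A/\delta\rceil$,
\[
\big|\{v : x_v\in Q,\ \tau_v\le l\delta L\}\big| \ge (1-\delta)L\int_Q\int_0^{l\delta}g\nu.
\]
For each corresponding cell $\Gamma = Q\times((l-1)\delta,l\delta]$ we have $\E Z_\Gamma\ge(1-\delta)L\nu(\Gamma)$ when $n$ is large. So $E$ holds if $Z_\Gamma = \lceil\bar g_\Gamma\,\E Z_\Gamma\rceil$ for all $\Gamma$, where $\bar g_\Gamma$ is the $\nu$-average of $g$ over $\Gamma$. By the Poisson approximation, Stirling's formula, \eqref{mean} and Jensen's inequality,
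\[
\P(E) \ge \exp\Big(-\sum_\Gamma h(\bar g_\Gamma)\,\E Z_\Gamma-o(L)\Big) \ge e^{-H(g)L-o(L)}.
\]
Both $E$ and the event in \eqref{start} are decreasing in the thresholds. The same is true of the event $E'$ that $\cl S_R$ has at least $\eps L$ nodes in $B(0,1/2)$, whose probability is what Step 1 bounds from below. By Harris' inequality, $\P(E\cap E')\ge e^{-bL}$ for large $n$.

Suppose that $E\cap E'$ holds and $|\cl S_R|<AL$. Let $u(z)$ be $1/L$ times the number of nodes of $\cl S_R$ in $B(z,1-\delta)$, so that $a_0\le u<A$. Consider a cube $Q$ of the tiling that meets $B(z,1-2\delta)\cap B(0,R-1)$. It lies in $B(z,1-\delta)\cap B(0,R)$, and every node in it with threshold at most $L\max_Qu$ belongs to $\cl S_R$. Summing the bounds given by $E$ over these cubes yields $u\ge\Psi_\delta u$. Hence $u\ge a_l^\delta$ for all $l$, contrary to the choice of $\delta$.
\end{proof}

\subsection{The constant}
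\label{sec:constant}

The next lemma ignores the geometry. Its exponent is, up to normalization, the one found for Erd\H{o}s--R\'enyi graphs in \cite{AK}.

\begin{lemma}\label{lem:meanfield}
Let $t := \lfloor(p!/\omega)^{1/p}L\rfloor$. Uniformly over $|S|\le2k$, we have $\P(|\cl S|\ge t)\le e^{-\gamma L+o(L)}$.
\end{lemma}

\begin{proof}
Let $Y_j$ be the number of nodes reached in step $j$. Their thresholds are at most $j$. If $|\cl S|\ge t$, then $Y_1+\dots+Y_j\ge j-2k$ for all $j\le t$. With the decreasing weights $s_j := p\log(t/j)$, summation by parts then gives $\sum_{j\le t}s_jY_j\ge\sum_{j \le t} s_j-2ks_1 = pt-o(t)$. On the other hand, by \eqref{mgf},
\[
\log\E\, e^{\sum s_jY_j} \le (1+o(1))\sum_{j\le t}\big((t/j)^p-1\big)(j/t)^p = pt/k+o(t).
\]
Markov's inequality concludes the proof, since $p-p/k = p^2/k$.
\end{proof}

\begin{proof}[Proof of \eqref{bounds}]
Let $B := B(0,1/2)$ and $\sigma>1/|B|$. Let $g$ equal $\max\{1,\sigma/\nu\}$ for $x\in B$, and $1$ elsewhere. If $g$ had a barrier, it would have a positive continuous one, whose minimum $\alpha$ on $B$ would satisfy $\alpha\ge|B|\sigma\alpha>\alpha$. So $\kappa\le H(g)$. Direct integration gives
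\begin{equation}\label{integral}
\int_0^\infty h\big(\max\{1,\sigma/\nu\}\big)\,\nu\,d\theta = \frac{p^2}{k}\,\sigma\,(p!\,\sigma)^{1/p},
\end{equation}
and letting $\sigma\downarrow1/|B| = 2^p/\omega$ yields $\kappa\le2\gamma$. For the other inequality, choose $q$ so that $L = \log n$, and compare Lemma~\ref{lem:meanfield} with Proposition~\ref{prp:lower}. This shows that $b\ge\gamma$ for every $b>\kappa$.
\end{proof}

\section{Minimum degree and global rigidity}
\label{sec:complete}

\subsection{Completing the embedding}

The argument follows a pattern that is standard for random graphs: large sets are well connected, small sets are sparse, and nodes of low degree are far apart.

\begin{proof}[Proof of Proposition~\ref{prp:complete}]
Let $n_i\asymp N$ be the number of nodes in range of $i$, and put $\mu_i := n_iq$ and $\Delta := Nq$. The number of isolated nodes has mean $\Sigma := \sum_i(1-q)^{n_i}$ and variance at most $\Sigma+\Sigma^2q/(1-q)$. If $\Sigma\ge\log n$, there is an isolated node whp and we are done. We may thus assume $\Sigma<\log n$, which implies $\Delta\ge c\log n$.

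Take a maximal $1/8$-separated subset of the domain. A \emph{block} is the set of nodes within distance $3/8$ of one of its points. Two blocks, possibly equal, are \emph{adjacent} if their centers are within $1/4$, in which case their nodes are in range of each other. Because $\Omega$ is connected, so is this adjacency relation. There are $O(n)$ adjacent pairs, each block has of the order of $N$ nodes, and the nodes in a region of diameter $1/4$ lie in one block. Decreasing $c_0$, we assume that each block has at least $2c_0N$ nodes. For suitable constants $C_0$ and $\zeta>0$, and any fixed $C_2, c_2>0$, the following three properties hold whp.

\smallskip
(i) \emph{If $X$ and $Y$ are disjoint subsets of adjacent blocks, with $|X|\ge c_0N$ and $|Y|\ge C_0/q$, then some node of $Y$ has at least $\ell$ neighbors in $X$.}
By Chernoff's inequality, a given pair fails with probability at most $e^{-c_0\Delta|Y|/8}\le e^{-c_0C_0N/8}$. There are at most $Cne^{CN}$ pairs, so it suffices to take $C_0$ large.

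\smallskip
(ii) \emph{No two nodes of degree at most $\zeta\Delta$ are neighbors or have a common neighbor.}
Let $\pi_i := \P(\mathrm{Bin}(n_i-2,q)\le\zeta\Delta)$. If $\zeta$ is small,
\[
\pi_i\le\zeta^{-\zeta\Delta}e^{-(1-\zeta)(n_i-2)q}\le Ce^{-5\mu_i/6}.
\]
Since $q\to0$, we also have $e^{-7\mu_i/6}\le(1-q)^{n_i}$. Given that a path of length one or two from $i$ to $j$ is present, both ends have degree at most $\zeta\Delta$ with probability at most $\pi_i\pi_j\le(\pi_i^2+\pi_j^2)/2$. The expected number of such paths is therefore at most $C\Delta^2\sum_i\pi_i^2\le C\Delta^2e^{-c\Delta}\Sigma$, which tends to zero.

\smallskip
(iii) \emph{No set of $s$ nodes in a ball of radius $2$, with $1\le s\le C_2/q$, spans $c_2\Delta s$ edges or more.}
Here $s/N\le C_2/\Delta\to0$. For large $n$, the expected number of such sets of size $s$ is at most
\[
n\Big(\frac{CN}{s}\Big)^s\Big(\frac{es}{c_2N}\Big)^{c_2\Delta s} \le n\Big(\frac{C_2}{\Delta}\Big)^{c_2\Delta s/2} \le n^{1-2s},
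\]
and the sum over $s$ tends to zero.

\smallskip
Assume these properties, and that all degrees are at least $\ell$. Let $U$ be the complement of an $\ell$-closed set having $c_0N$ nodes in some block. By (i), $U$ has fewer than $C_0/q = o(N)$ nodes in each adjacent block, so the closed set has $c_0N$ nodes there as well. By connectedness, $U$ has fewer than $C_0/q$ nodes in every block, and hence at most $C_2/q$ in every ball of radius $2$, for some $C_2$.

Suppose $U$ is nonempty. Each of its nodes has fewer than $\ell$ neighbors outside $U$, and so has a neighbor in $U$. By (ii), the set $U'$ of nodes of $U$ with degree above $\zeta\Delta$ is nonempty, and each of them has at least $\zeta\Delta-\ell$ neighbors in $U'$. So $U'$ spans at least $\zeta\Delta|U'|/4$ edges. Now average over the balls $B(z,2)$. A node is covered for a set of centers of volume $2^p\omega$, and an edge for a set of volume at least $\omega$. Some ball therefore meets $U'$ in a nonempty set spanning at least $2^{-p-2}\zeta\Delta$ edges per node. This contradicts (iii).
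\end{proof}

\subsection{Comparison with rigidity}

A graph is \emph{generically globally rigid} in $\R^p$ if its edge lengths determine, up to a rigid transformation, every configuration whose coordinates are algebraically independent over the rationals. The latent configuration is of this kind almost surely. Vill\'anyi \cite{Villanyi} proved that every $p(p+1)$-connected graph is generically globally rigid in $\R^p$.

\begin{corollary}\label{cor:regimes}
Consider the model of Section~\ref{sec:setting} in the regime \eqref{regime}.
\begin{itemize}
\item[(a)] If $N/(\log n)^{2+1/p}\to0$, then whp $\cG$ is a lateration graph if and only if its minimum degree is at least $p+1$.
\item[(b)] If $N/(\log n)^{2+1/p}\to\infty$, the probability that $\cG$ is a lateration graph tends to $0$ when $\limsup q/q_*<1$, and to $1$ when $\liminf q/q_*>1$.
\item[(c)] There is a constant $C$ such that $\cG$ is generically globally rigid whp when $q\ge C(\log n)/N$. In case (b), this bound is $o(q_*)$.
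\end{itemize}
\end{corollary}

\begin{proof}
By \eqref{qstar}, $Nq_*/\log n\asymp\big(N/(\log n)^{2+1/p}\big)^{p/k}$. For (a), pass to a subsequence along which either $q\ge2q_*$ or $q<2q_*$. In the first case Theorem~\ref{thm:main}(b) applies. In the second, $Nq = o(\log n)$, so by the start of the preceding proof there is an isolated node whp, and both properties fail.

If $Nq\ge C\log n$ with $C$ large, Chernoff's inequality shows that whp all degrees are at least $\ell := p(p+1)$. With Theorem~\ref{thm:main}, this gives (b). For (c), suppose that removing a set $Z$ of fewer than $\ell$ nodes splits the others into nonempty sets $V_1$ and $V_2$ with no edge between them. Both $V_1\cup Z$ and $V_2\cup Z$ are $\ell$-closed, and one of them has at least half the nodes of a given ball of radius $1/8$ centered in the domain. Whp this is ruled out by Proposition~\ref{prp:complete}. So $\cG$ is $\ell$-connected, and Vill\'anyi's theorem applies.
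\end{proof}

\section{Erd\H{o}s--R\'enyi graphs}
\label{sec:er}

If there is no limit on the range, each of the $\binom n2$ dissimilarities is available with probability $q$, and the constant can be computed.

\begin{theorem}\label{thm:er}
Let $\cG$ be the Erd\H{o}s--R\'enyi graph with $n$ nodes and edge probability $q\to0$. The conclusions of Theorem~\ref{thm:main} hold with $M = n^{1+p/2}$ and
\[
q_*^{\,p+1} = p!\,\bigg(\frac{2p^2}{(p+1)(p+2)}\bigg)^p\frac1{n\log^pn}.
\]
\end{theorem}

In the plane this reads $q_* = \big(8/(9n\log^2n)\big)^{1/3}$. For $p=1$ it reads $q_* = 1/\sqrt{3n\log n}$, which is the threshold of Angel \& Kolesnik \cite{AK}.

\begin{proof}
Set $N := n$ and $\kappa := (p^2/k)(p!)^{1/p}$, so that \eqref{qstar} is the stated formula. It suffices to check the three propositions with all spatial restrictions removed. The proof of Theorem~\ref{thm:main} then applies, with $V_S$ and $Q$ replaced by $[n]$.

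A step tests at most $N$ nodes, so Lemma~\ref{lem:meanfield} holds with $\omega$ replaced by $1$. This gives Proposition~\ref{prp:upper}. The proof of Proposition~\ref{prp:complete} applies with $[n]$ as the only block, and with no need to average over balls.

For Proposition~\ref{prp:lower}, let $g := \max\{1,\sigma/\nu\}$ with $\sigma>1$. By \eqref{integral}, $\int h(g)\nu = \sigma^{k/p}\kappa$. Choose $\sigma$ and $\eps$ so that $\sigma^{k/p}\kappa+C\eps\log(1/\eps)<b$. Argue as in Steps 1 and 3 of that proof, with cells that have no spatial component. With probability at least $e^{-bL}$, we have $|\cl S|\ge\eps L$ and, for every $l\le\lceil A/\delta\rceil$, at least $(1-\delta)\sigma l\delta L$ nodes have threshold at most $l\delta L$. On this event, if $u := |\cl S|/L$ were less than $A$, it would satisfy $u\ge\eps$ and $u\ge(1-\delta)\sigma(u-\delta)$. This is impossible if $\delta$ is small enough.
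\end{proof}

\section{Discussion}
\label{sec:discussion}

The perturbation bounds of \cite{AV} require a lateration graph and a configuration in general position. The second condition holds almost surely in our model, so Theorem~\ref{thm:main} says when those bounds are available in the regime \eqref{regime}. We have not improved their constants, and it would be useful to know how much noise is tolerated just above $q_*$.

The theorem also shows that the choice of the initial clique matters. When $q = \lambda q_*$ with $\lambda>1$ fixed, the expected number of cliques is $M^{1+o(1)}$ by \eqref{cliques}, while whp at most $M^{\beta+o(1)}$ are successful, with $\beta<1$. And when $N \gg (\log n)^{2+1/p}$, Corollary~\ref{cor:regimes} identifies a range of $q$ in which the problem is well posed but no choice of clique works.

Several questions remain. We do not know $\kappa$ in closed form; in the plane, \eqref{bounds} gives $1.06\le\kappa\le2.13$. We have not examined the window $q/q_*\to1$, nor the case where $q$ stays bounded away from zero, where small isolated clusters of nodes would have to be handled. Finally, one could let the probability of a measurement decay with distance. We expect the same result there, with the indicator of the ball in $\Phi_g$ replaced by the connection function, but we have not proved it.

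\end{document}
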